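# When Does the Regularized Conjugate Gradient Method Become a Chebyshev Iteration?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized conjugate gradient (RCG) method of Bai and Zhang applies $m$ conjugate gradient steps to a shifted system at each outer iteration. Without the shift it is restarted CG, whose error polynomials asymptotically alternate between two limits. We ask what the shift does to this alternation. We assume exact arithmetic, more than $m$ distinct eigenvalues, and a positive shift below an explicit threshold. For $m=1$, and for $m=2$ with a sufficiently small shift or with three distinct eigenvalues, the error polynomials converge from almost every start to the Chebyshev polynomial of the unshifted spectrum. The convergence factor then tends to the worst-case factor of unshifted CG, whatever the shift. For $m\ge3$ and almost every spectrum, this limit has exactly $\lfloor (m-1)/2\rfloor$ unstable directions, and from almost every start the polynomials have no limit. If $m\ge 3$ and there are exactly $m+1$ distinct eigenvalues, then from almost every start a small enough shift makes the factor of some outer iteration arbitrarily small.

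*Key words:* Conjugate gradient method, Regularization, Restarting, Chebyshev polynomial, Asymptotic behaviour.

## 1. Introduction

Consider the system of linear equations

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\quad x,b\in\mathbb R^n, \tag{1}$$

where $A$ is *symmetric positive definite* (SPD), with distinct eigenvalues $\lambda_1<\dots<\lambda_d$, and let $x^*$ be its solution. The *regularized conjugate gradient* (RCG) method of Bai and Zhang [3] obtains $x^{(k+1)}$ by applying the *conjugate gradient* (CG) method, started at $x^{(k)}$, to

$$(\nu I+A)x=\nu x^{(k)}+b. \tag{2}$$

We study it in exact arithmetic, without preconditioning, and with a fixed number $m<d$ of inner steps. The errors $e^{(k)}=x^*-x^{(k)}$ then satisfy $e^{(k+1)}=R^{(k)}(A)e^{(k)}$. The *error polynomial* $R^{(k)}$ belongs to the set $\mathcal P^{(m)}$ of polynomials of degree at most $m$ that equal one at the origin. We call $\|e^{(k+1)}\|_A/\|e^{(k)}\|_A$ the *factor* of the $k$-th iteration.

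For $\nu=0$ the method is restarted CG, whose asymptotic behaviour goes back to Akaike [2] and Forsythe [6]; see also [11, 12]. Unless it terminates, its factor is nondecreasing, with a limit that depends on the start. Its polynomials converge along the even and the odd iterations separately, by a result of Zhuk (see [4, Section 1.3 and Lemma 2.1]). Colbrook, Stepaniants and Townsend [4] recently proved that the residual directions do the same for $m\le3$, but need not for $4\le m\le n-4$. For $\nu>0$, the analysis in [3] gives upper bounds for the reduction of the residual and the error, but does not say what the iteration settles into. That is the question of this paper.

The answer involves the *Chebyshev polynomial* $R^*$ of the spectrum, which is the unique minimizer in

$$\sigma_m=\min_{f\in\mathcal P^{(m)}}\max_{1\le i\le d}|f(\lambda_i)|\in(0,1). \tag{3}$$

The number $\sigma_m$ is the worst-case factor of $m$ unshifted CG steps [7]. We consider the shifts

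$$0<\nu<\nu_m:=\frac{\lambda_1\sigma_m}{1-\sigma_m}, \tag{4}$$

for which the factor $\nu/(\nu+\lambda_1)$ of the exact outer iteration is smaller than $\sigma_m$. We call the spectrum *generic* if $|R^*|=\sigma_m$ at exactly $m+1$ eigenvalues. Under (4) we prove the following.

* For $m=1$, almost every start gives $R^{(k)}\to R^*$, and the factor tends to $\sigma_1$ (Theorem 3.1).
* For $m=2$, the same holds, with $\sigma_2$, if $\nu$ is below a bound that depends only on $\lambda_1$, $\lambda_d$ and the reduction achieved by two ordinary CG steps from the start (Theorem 3.2). If $d=3$, no such bound is needed (Theorem 5.1).
* For a generic spectrum, the Chebyshev limit is attracting if and only if $m\le2$. For $m\ge3$ the sequence $R^{(k)}$ has no limit from almost every start (Theorems 4.1 and 4.2).
* If $m\ge3$ and $d=m+1$, then from almost every start a sufficiently small shift makes the factor of some iteration as small as we please. Without the shift the factor is constant (Theorem 5.2).

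Thus, with one or two inner steps, an arbitrarily small shift makes the method find the optimal stationary polynomial without being given any eigenvalue. It also removes the advantage that a favourable start has under restarted CG. We do not prove global convergence for $m=2$, $d\ge4$ on the whole interval (4), nor do we determine the asymptotic rate for $m\ge3$.

The closest earlier result is that of Dai and Yang [5], whose gradient stepsize $\|r\|_2/\|Ar\|_2$ tends to $2/(\lambda_1+\lambda_d)$. Theorem 3.1 is an analogue of it for a different stepsize. Convergence of weighted least-squares polynomials to a minimax polynomial is also the principle of Lawson's algorithm [9, 13], which multiplies the weights by $|R|$ where restarted CG multiplies them by $R^2$. Our use of spectral weights and of a monotone quantity follows [2, 6, 11]. The main new tools are a quantity that stays monotone in the presence of the shift, and an inertia count that explains the threshold $m=2$.

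## 2. The Error Polynomials of the RCG Method

Let $P_i$ be the orthogonal projector onto the eigenspace of $\lambda_i$, and define

$$\xi_i^{(k)}=\frac{\|P_ie^{(k)}\|_A^2}{\|e^{(k)}\|_A^2},\qquad \langle f\rangle=\sum_{i=1}^d\xi_if(\lambda_i),\qquad \tau(t)=\frac{\nu}{t+\nu}.$$

We usually omit the index $k$. A prime always refers to the next outer iteration. The squared factor is $\langle R^2\rangle$, and

$$\xi_i'=R(\lambda_i)^2\xi_i/\langle R^2\rangle. \tag{5}$$

The inner iteration starts with the residual $r=b-Ax$ and returns $x'=x+Q(A)r$ with $\deg Q<m$. Hence $R=1-tQ$, and the inner residual polynomial $p=1-(t+\nu)Q$ satisfies

$$tp=(t+\nu)R-\nu=(t+\nu)(R-\tau). \tag{6}$$

The Galerkin condition of CG is

$$\langle tph\rangle=0,\quad\text{that is,}\quad\langle(t+\nu)Rh\rangle=\nu\langle h\rangle\qquad(\deg h<m). \tag{7}$$

If at least $m$ weights are positive, (7) determines $R$ as a rational function of $\xi$, and

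$$p(t)=\prod_{j=1}^m\frac{\theta_j-t}{\theta_j+\nu}. \tag{8}$$

The Ritz values $\theta_j\in[\lambda_1,\lambda_d]$ depend on $\xi$ but not on $\nu$. In particular, the coefficients of $R$ are bounded.

A start is called *regular* if $\xi_i^{(k)}>0$ for all $i$ and $k$.

**Lemma 2.1.** *Fix $\nu>0$. Almost every start is regular. Given a null subset of the simplex of weights, for almost every start no $\xi^{(k)}$ belongs to it.*

*Proof.* Consider the rational map $F(\xi)=(R(\lambda_i)^2\xi_i)_{i=1}^d$ on unnormalized weights. On the face where exactly the $m$ largest eigenvalues have positive weight, these eigenvalues are the $\theta_j$. So $R$ is constant on this face, and $R(\lambda_i)\ge\tau(\lambda_i)>0$ for all $i$ by (6) and (8). At a point of the face, the Jacobian of $F$ is triangular with diagonal entries $R(\lambda_i)^2$.

Hence neither $\det DF$ nor any $R(\lambda_i)$ vanishes identically, and their zero sets are null. It follows that preimages of null sets under $F$ are null. The same holds for the map $x^{(0)}\mapsto(\|P_ie^{(0)}\|_A^2)_i$. Both assertions follow by taking countable unions. □

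By the alternation theorem, $f\in\mathcal P^{(m)}$ equals $R^*$ if and only if it takes the values $\pm\max_i|f(\lambda_i)|$ alternately at $m+1$ eigenvalues. Put $\Lambda=\{\lambda_i:|R^*(\lambda_i)|=\sigma_m\}$. Almost every spectrum is generic, because the $m+1$ alternation points determine $R^*$ and $\sigma_m$, and any further point of $\Lambda$ must be one of the finitely many roots of $R^{*2}=\sigma_m^2$.

**Lemma 2.2.** *Assume (4), and suppose that the start is regular and $R^{(k)}$ converges. Then the limit is $R^*$, and the factor tends to $\sigma_m$. Every accumulation point of $\xi^{(k)}$ is supported on $\Lambda$ and satisfies (7) with $R=R^*$.*

*Proof.* Let $R$ be the limit and $s=\max_i|R(\lambda_i)|$. By (5), the weights at eigenvalues with $|R|<s$ tend to zero. So the factor tends to $s$, and any accumulation point $\xi$ is supported where $|R|=s$. It also satisfies (7).

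Since $s\ge\sigma_m>\tau(\lambda_i)$ for all $i$, identity (6) shows that $p$ is nonzero and has the sign of $R$ on the support of $\xi$. If these signs changed fewer than $m$ times, some $h$ of degree less than $m$ would have the same signs, contradicting (7). Thus $R$ alternates at $m+1$ eigenvalues, and $R=R^*$. □

To apply Lemma 2.2, we use the fact that a bounded sequence converges if its increments tend to zero and it has finitely many accumulation points.

## 3. Convergence Analysis for One and Two Inner Steps

The following lemma is a shifted form of the variance identity for restarted CG; see [4, Section 2]. Its last step is the identity behind Aczél's reversed Cauchy inequality [1].

**Lemma 3.1.** *Let $m\in\{1,2\}$ and $\nu>0$, and assume $y:=R(-\nu)\ne0$. Let $w$ be a polynomial of degree less than $m$ that is positive on $[\lambda_1,\lambda_d]$. If $m=2$, assume also that $\langle wt(t+\nu)R\rangle=0$. Put*

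$$\gamma=\frac{\langle wR^2\rangle}{\langle w\rangle},\qquad\psi=\frac{1-\gamma}{y^2}.$$

*Then for every $S\in\mathcal P^{(m)}$, with $z=S(-\nu)$ and $c=1-\psi yz$,*

$$\frac{\langle wR^2S^2\rangle}{\langle wR^2\rangle}=1-\psi z^2+\frac1\gamma\left[\psi(y-z)^2+\frac{\langle w(RS-c)^2\rangle}{\langle w\rangle}\right]. \tag{9}$$

*Proof.* By (7), $\langle w(t+\nu)R\rangle=\nu\langle w\rangle\neq0$, so $\gamma>0$. If $s$ is the coefficient of $t^2$ in $S$, then

$$S=\frac{t+\nu}{\nu}-\frac{zt}{\nu}+s\,t(t+\nu). \tag{10}$$

Therefore $\langle wRS\rangle=\langle w\rangle-z\langle wtR\rangle/\nu$. Taking $S=R$ gives

$$\langle wtR\rangle=\nu\psi y\langle w\rangle, \tag{11}$$

and hence $\langle wRS\rangle=c\langle w\rangle$ for every $S$. It follows that $\langle wR^2S^2\rangle=c^2\langle w\rangle+\langle w(RS-c)^2\rangle$. Now insert

$$c^2=(1-\psi y^2)(1-\psi z^2)+\psi(y-z)^2$$

and divide by $\langle wR^2\rangle=(1-\psi y^2)\langle w\rangle$. □

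For $m=1$, the RCG method is the gradient method $x'=x+\alpha r$ with $\alpha=1/(\theta+\nu)$ and $\theta=r^TAr/r^Tr$. Here $\nu_1=(\lambda_d-\lambda_1)/2$ and $R^*=1-2t/(\lambda_1+\lambda_d)$.

**Theorem 3.1.** *Let $m=1$, $\nu>0$, and let the start be regular. Then*

$$\lim_{k\to\infty}\alpha^{(k)}=\min\left\{\frac2{\lambda_1+\lambda_d},\ \frac1{\lambda_1+\nu}\right\}.$$

*In particular, if $\nu<\nu_1$, then $R^{(k)}\to R^*$ and the factor tends to $\sigma_1$.*

*Proof.* Take $w=1$ in Lemma 3.1. We have $y=1+\nu\alpha$, and (7) gives $\langle tR\rangle=\nu\alpha\langle t\rangle$. By (11),

$$\psi=\frac{\langle t\rangle}{\theta+2\nu}\ge\frac{\lambda_1}{\lambda_d+2\nu},$$

so that $\gamma<1$. With $S=R'$, the left side of (9) is $\gamma'=1-\psi'y'^2$. Thus

$$(\psi-\psi')y'^2\ge\psi(y-y')^2+\langle(RR'-c)^2\rangle.$$

The sequence $\psi^{(k)}$ is therefore nonincreasing and convergent, and both terms on the right tend to zero. Hence $\alpha'-\alpha\to0$, and at every accumulation point of $(\xi,\alpha)$ the function $(1-\alpha t)^2$ is constant on the support of $\xi$.

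If this support is one point $\lambda_i$, then $\alpha=1/(\lambda_i+\nu)$. Otherwise $\alpha=2/(\lambda_i+\lambda_j)$ for some $i\ne j$. These are finitely many values, so $\alpha^{(k)}$ converges. For $\nu<\nu_1$, Lemma 2.2 identifies the limit.

Let $\nu\ge\nu_1$. The limit $\alpha$ is at most $1/(\lambda_1+\nu)$. If it were smaller, $|1-\alpha t|$ would be largest on the spectrum only at $\lambda_1$. Then $\xi_1^{(k)}\to1$ and $\theta^{(k)}\to\lambda_1$, which gives $\alpha=1/(\lambda_1+\nu)$, a contradiction. □

For $m=2$, the weight $w$ has to change from step to step. We show that this change helps, up to an error that (9) absorbs. Define

$$\Gamma(\xi)=\min_{f\in\mathcal P^{(2)}}\langle f^2\rangle,$$

the squared factor of two ordinary CG steps. It is positive exactly when at least three weights are positive.

**Theorem 3.2.** *Let $m=2$ and $\eta>0$. There is $\nu_0>0$, depending only on $\lambda_1$, $\lambda_d$ and $\eta$, with the following property. If $0<\nu<\nu_0$ and the start is regular with $\Gamma(\xi^{(0)})\ge\eta$, then $R^{(k)}\to R^*$ and the factor tends to $\sigma_2$.*

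*Proof.* The constants $c_j>0$, and those implied by $O(\cdot)$, depend only on $\lambda_1,\lambda_d,\eta$. We write $u\asymp1$ if $u$ lies between two such positive constants. We decrease $\nu_0$ finitely many times. Since $\sigma_2^2\ge\Gamma(\xi^{(0)})\ge\eta$, taking $\nu_0\le\lambda_1\sqrt\eta$ ensures (4).

*Step 1. Estimates for one iteration.* Suppose $\Gamma=\Gamma(\xi)\ge\eta/4$. The minimizer defining $\Gamma$ is $\hat p=(1-t/\theta_1)(1-t/\theta_2)$, and by (8)

$$R=1-\frac{t(\theta_1+\theta_2+\nu-t)}{(\theta_1+\nu)(\theta_2+\nu)}=\hat p+O(\nu)$$

coefficientwise. Put

$$\rho=\langle t\rangle,\qquad K=\langle t^2(t+\nu)R\rangle,\qquad\beta=\nu\rho/K,\qquad w=1-\beta t.$$

By orthogonality, $\langle t^3\hat p\rangle=\theta_1\theta_2\langle t\hat p^2\rangle\ge\lambda_1^3\Gamma$. Hence $K\asymp1$, $\beta=O(\nu)$, and $1/2\le w\le1$ on $[\lambda_1,\lambda_d]$. Condition (7) with $h=t$ gives $\langle wt(t+\nu)R\rangle=\nu\rho-\beta K=0$. So Lemma 3.1 applies, and

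$$y=1+O(\nu),\qquad\gamma=\Gamma+O(\nu),\qquad\psi=1-\Gamma+O(\nu). \tag{12}$$

Since $\Gamma\le(\lambda_d-\lambda_1)^2/(\lambda_d+\lambda_1)^2$, the numbers $\gamma$, $\psi$ and $\langle R^2\rangle$ are all $\asymp1$.

Orthogonality also gives $\langle\hat p\hat p'\rangle=\Gamma$. Hence

$$\Gamma'\langle R^2\rangle=\langle R^2\hat p'^2\rangle\ge\langle R\hat p'\rangle^2=\Gamma^2+O(\nu),$$

and so

$$\Gamma'\ge\Gamma-O(\nu). \tag{13}$$

*Step 2. Monotonicity of $\psi$.* Suppose $\Gamma\ge\eta/2$. By (13), Step 1 applies to both $\xi$ and $\xi'$. Put

$$c=1-\psi yy',\qquad D=RR'-c,\qquad\Delta^2=\langle D^2\rangle+(y-y')^2,\qquad u=\rho'-\rho.$$

Let $\tilde\gamma$ be the left side of (9) with $S=R'$. Since $\gamma'=1-\psi'y'^2$, identity (9) gives

$$(\psi-\psi')y'^2\ge c_1\Delta^2+\gamma'-\tilde\gamma. \tag{14}$$

The quotients $\gamma'$ and $\tilde\gamma$ differ only in their weights, $1-\beta't$ and $1-\beta t$. Subtracting them yields

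$$\gamma'-\tilde\gamma=\frac{\langle R^2R'^2\rangle}{\langle R^2\rangle}\cdot\frac{(\beta'-\beta)(\rho'-\rho'')}{(1-\beta\rho')(1-\beta'\rho')}. \tag{15}$$

Apart from $(\beta'-\beta)(\rho'-\rho'')$, all factors here are $\asymp1$.

Because $R^2R'^2=c^2+D(RR'+c)$, we have

$$\rho''-\rho=\frac{\langle(t-\rho)R^2R'^2\rangle}{\langle R^2R'^2\rangle}=O(\Delta).$$

Thus $\rho'-\rho''=u+O(\Delta)$. Next,

$$c=\gamma+O(\Delta)=\langle R^2\rangle\frac{1-\beta\rho'}{1-\beta\rho}+O(\Delta)=\langle R^2\rangle+O(\Delta+\nu|u|), \tag{16}$$

and consequently

$$K'=\frac{\langle t^2(t+\nu)R\,(c+D)\rangle}{\langle R^2\rangle}=K+O(\Delta+\nu|u|).$$

It follows that

$$\beta'-\beta=\frac{\nu}{K'}\left[u-\rho\,\frac{K'-K}{K}\right]=\frac\nu{K'}\bigl[u+O(\Delta+\nu|u|)\bigr].$$

For small $\nu$, (15) therefore gives $\gamma'-\tilde\gamma\ge\nu(c_2u^2-c_3\Delta^2)$. Inserting this into (14) and decreasing $\nu_0$, we obtain

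$$\psi-\psi'\ge c_4(\Delta^2+\nu u^2). \tag{17}$$

*Step 3. The estimates persist.* Suppose $\Gamma^{(j)}\ge\eta/2$ for all $j\le k$. Then $\Gamma^{(k+1)}\ge\eta/4$ by (13), and $\psi^{(k+1)}\le\psi^{(0)}$ by (17). Applying (12) at the indices $0$ and $k+1$ gives

$$\Gamma^{(k+1)}\ge\Gamma^{(0)}-O(\nu)\ge\eta/2,$$

with a constant independent of $k$. By induction, (17) holds at every iteration. Hence $\Delta\to0$ and $u\to0$.

*Step 4. Convergence.* Fix $\nu$, and let $s$ be the leading coefficient of $R$. By (10),

$$R'-R=(y-y')t/\nu+(s'-s)t(t+\nu),$$

so $\langle tR(R'-R)\rangle=(s'-s)K+o(1)$. On the other hand, by (16),

$$\langle tR(R'-R)\rangle=c\rho+\langle tD\rangle-\rho'\langle R^2\rangle\to0.$$

Thus $s'-s\to0$ and $R'-R\to0$. Together with $\langle D^2\rangle\to0$, this shows that at every accumulation point of $(\xi,R)$ the function $R^2$ is constant on the support of $\xi$.

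This support has at least three points, because $\Gamma\ge\eta/2$. Three points and a pattern of signs determine $R$ up to a scalar, and $R(0)=1$ fixes the scalar. So $R^{(k)}$ has finitely many accumulation points and converges. Lemma 2.2 completes the proof. □

## 4. Three or More Inner Steps

We need a standard consequence of invariant manifold theory [8]. We include the short proof because our map need not be invertible.

**Lemma 4.1.** *Let $\Phi$ be a $C^1$ map near a fixed point, at which its Jacobian $J$ has an eigenvalue of modulus greater than one. Then the fixed point has a neighbourhood $B$ such that the points whose forward orbits stay in $B$ form a null set.*

*Proof.* Split the space into $J$-invariant subspaces $U\oplus W$, where $U$ belongs to the eigenvalues of modulus greater than one. Choose norms such that $\|Ju\|\ge a\|u\|$ on $U$ and $\|Jw\|\le\tilde a\|w\|$ on $W$, with $a>\max\{1,\tilde a\}$. Use their maximum on $U\oplus W$. On a small closed ball $B$, the map $\Phi-J$ is $\varepsilon$-Lipschitz with $a-\varepsilon>\max\{1,\tilde a+\varepsilon\}$.

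Suppose two orbits stay in $B$ and their difference $u+w$ satisfies $\|u\|\ge\|w\|$. This inequality persists, and $\|u\|$ is multiplied by at least $a-\varepsilon$ at each step. Hence the two orbits coincide. The closed set in question thus meets each translate of $U$ at most once, and is null by Fubini's theorem. □

Let $\Phi:\xi\mapsto\xi'$ be the map (5), regarded as a rational map on the hyperplane $\sum_i\xi_i=1$.

**Theorem 4.1.** *Assume (4) and let the spectrum be generic. Exactly one weight vector $\xi^*$ is supported on $\Lambda$ and satisfies (7) with $R=R^*$. It is a fixed point of $\Phi$. The eigenvalues of $D\Phi(\xi^*)$ are real. Exactly $\lfloor(m-1)/2\rfloor$ of them are less than $-1$, and the others lie in $(-1,1)$.*

*Proof.* Write $R=R^*$, and define $p$ by (6). On $\Lambda$ the signs of $R$ are $+,-,+,\dots$, and by (4) those of $p$ are the same. The vectors on $\Lambda$ that annihilate the space $\mathcal H$ of polynomials of degree less than $m$ form a line, spanned by a vector with alternating nonzero entries. This gives the existence and uniqueness of $\xi^*$, with positive weights on all of $\Lambda$. It is fixed because $R^2=\sigma_m^2$ on $\Lambda$. Averages below refer to $\xi^*$.

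For $\lambda_i\notin\Lambda$, the $i$-th row of the Jacobian is the $i$-th unit row times $R(\lambda_i)^2/\sigma_m^2\in[0,1)$. It remains to consider perturbations $\delta\xi_i=\xi_i^*v(\lambda_i)$, where $v$ is a function on $\Lambda$, taken modulo constants.

Let $\Pi$ be the orthogonal projector onto $\mathcal H$ for the inner product $(f,g)=\langle t(t+\nu)fg\rangle$. Differentiating (7) gives

$$\delta Q=\Pi\bigl(pv/(t+\nu)\bigr).$$

This map is onto $\mathcal H$ and annihilates constants, so $\delta Q$ is a coordinate for $v$ modulo constants. Differentiating (5) gives $v'=v-2t\,\delta Q/R$ modulo constants. Using (6), we obtain

$$\delta Q'=(-I+2G)\,\delta Q,\qquad Gg=\Pi(\tau g/R). \tag{18}$$

The operator $G$ is self-adjoint on $\mathcal H$. Its eigenvalues lie in $(-1,1)$, since $|\tau/R|<1$ on $\Lambda$. It therefore suffices to show that $G$ is nonsingular with exactly $\lfloor(m-1)/2\rfloor$ negative eigenvalues.

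We have $(Gg,g)=\nu B(g,g)$, where $B(f,g)=\langle tfg/R\rangle$. On the $(m+1)$-dimensional space of functions on $\Lambda$, the form $B$ is nondegenerate and has $\lceil m/2\rceil$ negative squares. By (7), the function $pR$ is $B$-orthogonal to the hyperplane $\mathcal H$.

On $\Lambda$ we have $tpR=(t+\nu)\sigma_m^2-\nu R$. Moreover, (7) gives $\langle tp\rangle=0$ and $\langle p\rangle-\langle pR\rangle=\langle tpQ\rangle=0$. Hence

$$B(pR,pR)=\langle p\cdot tpR\rangle=-\nu(1-\sigma_m^2)\langle pR\rangle<0.$$

So the restriction of $B$ to $\mathcal H$ is nondegenerate and has $\lceil m/2\rceil-1=\lfloor(m-1)/2\rfloor$ negative squares. □

Formula (18) explains the threshold. The shift damps the alternation at the eigenvalues where $R^*>0$ and amplifies it where $R^*<0$. The restriction to $\mathcal H$ removes exactly one amplified direction, and there is only one when $m\le2$.

**Theorem 4.2.** *Assume (4) and let the spectrum be generic.*

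*(a) If $m\le2$, then $R^{(k)}\to R^*$ for a nonempty open set of starts.*

*(b) If $m\ge3$, then for almost every start the sequence $R^{(k)}$ has no limit.*

*Proof.* For $m\le2$, the Jacobian at $\xi^*$ has spectral radius less than one, which gives (a).

Let $m\ge3$. If the start is regular and $R^{(k)}$ converges, then $\xi^{(k)}\to\xi^*$ by Lemma 2.2 and the uniqueness in Theorem 4.1. So some $\xi^{(k)}$ lies in the null set of Lemma 4.1. By Lemma 2.1, such starts form a null set. □

## 5. Matrices with $m+1$ Distinct Eigenvalues

When $d=m+1$, the iteration has an explicit form. Write $R_i=R(\lambda_i)$, $p_i=p(\lambda_i)$ and $\tau_i=\tau(\lambda_i)$. Let $L_i$ be the Lagrange coefficients defined by

$$f(0)=\sum_iL_if(\lambda_i)\qquad(\deg f\le m).$$

Then $L_i=\epsilon_i\omega_i$ with $\epsilon_i=(-1)^{i-1}$ and $\omega_i>0$. Also $\sum_iL_iR_i=1$ and $\sigma_m=1/\sum_i\omega_i$.

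The vector $(\lambda_iL_i)_i$ annihilates $\mathcal H$. If all weights are positive, then $p_1>0$ by (8), and (7) becomes

$$\xi_i(\lambda_i+\nu)(R_i-\tau_i)=\zeta\lambda_iL_i,\qquad\zeta>0. \tag{19}$$

For $\nu=0$ this is the simplest case of the duality used in [4, Section 3]. As long as the weights stay positive, (5) and (19) give

$$R_i'=\tau_i+C\,\frac{R_i-\tau_i}{R_i^2},\qquad C=\frac{\sum_iL_i(R_i-\tau_i)}{\sum_iL_i(R_i-\tau_i)R_i^{-2}}. \tag{20}$$

Since $L_i(R_i-\tau_i)>0$, the number $C$ is a weighted harmonic mean of the $R_i^2$.

**Theorem 5.1.** *Let $m=2$, $d=3$ and $0<\nu<\nu_2$. For every regular start, $R^{(k)}\to R^*$ and the factor tends to $\sigma_2$.*

*Proof.* By (19), we always have $R_1>\tau_1$, $R_2<\tau_2$ and $R_3>\tau_3$.

We first show that $R_2<0$ at some iteration. Otherwise $0<R_2<\tau_2<\tau_1<R_1$ at every iteration, so $\xi_2/\xi_1\to0$, and (19) gives $R_1\to\tau_1<\sigma_2$. Since $\omega_3R_3>1-\omega_1R_1$, eventually $R_3>\sigma_2$. Then $\xi_1/\xi_3\to0$, and (19) gives $R_3\to\tau_3<\sigma_2$, a contradiction.

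Suppose now that $R_2<0$. Then $\sum_i\omega_i|R_i|=1$, and by the Cauchy–Schwarz inequality

$$\Psi:=\sum_i\frac{L_i}{R_i}=\sum_i\frac{\omega_i}{|R_i|}\ge\sigma_2^{-2}>1.$$

The recurrence (20) can be written in either of the forms

$$\lambda_ip_iR_i'=\nu(R_i-R_i')+C(\lambda_i+\nu)-\frac{C\nu}{R_i},\qquad R_iR_i'-C=\frac{\nu R_i(R_i-R_i')}{\lambda_ip_i}.$$

Put $a_i=L_i\lambda_ip_iR_i'$ and $u_i=L_i(R_i-R_i')$, so that $\sum_iu_i=0$. Multiplying the first form by $L_i$ and summing gives

$$a_1+a_2+a_3=\nu C(1-\Psi)<0. \tag{21}$$

Each $a_i$ has the sign of $R_i'$. Thus $a_1,a_3>0$, and (21) forces $a_2<0$. In particular $R_2'<0$, so $R_2$ stays negative from then on.

Multiplying the second form by $u_i/(R_iR_i')$ and summing gives $C(\Psi-\Psi')=\nu\sum_iu_i^2/a_i$. Since

$$u_2^2=(u_1+u_3)^2\le(a_1+a_3)\left(\frac{u_1^2}{a_1}+\frac{u_3^2}{a_3}\right),$$

we obtain

$$C(\Psi-\Psi')\ge\nu\,\frac{|a_1+a_2+a_3|}{|a_2|}\left(\frac{u_1^2}{a_1}+\frac{u_3^2}{a_3}\right). \tag{22}$$

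So $\Psi$ is nonincreasing. Consequently the $|R_i|$, and with them $C$, are bounded above and away from zero. The $a_i$ are bounded, and their sum is bounded away from zero by (21). Hence (22) implies $R'-R\to0$.

By (20), $R_i'-R_i=(R_i-\tau_i)(C-R_i^2)/R_i^2$. At an accumulation point, each $R_i$ therefore equals $\tau_i$ or $\epsilon_i\sqrt C$, and the second alternative holds for $i=2$. For each such pattern, $\sum_iL_iR_i=1$ determines $C$. So $R^{(k)}$ converges, and Lemma 2.2 applies. □

For $m\ge3$, a small shift drives the factor in the opposite direction.

**Theorem 5.2.** *Let $m\ge3$ and $d=m+1$. For almost every start and every $\varepsilon>0$, there are $T,\nu_0>0$ such that*

$$\|e^{(k+1)}\|_A<\varepsilon\|e^{(k)}\|_A\qquad\text{for }0<\nu<\nu_0\text{ and }k=2\lfloor T/\nu\rfloor.$$

*For $\nu=0$ and positive initial weights, the factor is a positive constant independent of $k$.*

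*Proof.* Let $\mathcal M=\{R:\epsilon_iR_i>0\text{ for all }i,\ \sum_iL_iR_i=1\}$. For $\nu=0$, (19) reads $\xi_i\propto L_i/R_i$, which is a diffeomorphism between $\mathcal M$ and the open simplex. The factor is then $q=(\sum_iL_i/R_i)^{-1/2}$. Introduce coordinates by $R_i=\epsilon_iqe^{z_i}$. They identify $\mathcal M$ with the hypersurface

$$\sum_i\omega_i\sinh z_i=0,\qquad\text{on which}\qquad q^{-1}=\sum_i\omega_i\cosh z_i.$$

For $\nu=0$, (20) has $C=q^2$ and is the map $z\mapsto-z$. This proves the last assertion, which goes back to [6].

On compact subsets of $\mathcal M$, the map (20) is smooth in $(z,\nu)$ for small $\nu$. Taking logarithms in

$$R_i'=\frac{C}{R_i}\left(1-\frac{\tau_i}{R_i}+\frac{\tau_iR_i}{C}\right)$$

gives, up to a term independent of $i$,

$$z_i'=-z_i+\frac{2\nu\epsilon_i\sinh z_i}{q\lambda_i}+O(\nu^2).$$

Two iterations therefore give

$$z''=z+\nu X(z)+O(\nu^2),\qquad X_i=\chi-\frac{4\epsilon_i\sinh z_i}{q\lambda_i}, \tag{23}$$

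where the scalar $\chi$ is determined by the tangency condition $\sum_i\omega_iX_i\cosh z_i=0$.

Define $N=\sum_i\epsilon_i\omega_i\lambda_i^{-1}\sinh^2z_i$. For every tangent vector $v$,

$$dN(v)=\frac q2\sum_i\omega_i\cosh z_i\,(\chi-X_i)v_i=-\frac q2\sum_i\omega_i\cosh z_i\,X_iv_i.$$

Thus $X$ is the negative gradient of $N$ for an analytic Riemannian metric. A forward trajectory of $X$ on which $\inf q>0$ stays in a compact set. By Łojasiewicz's theorem [10], a trajectory of an analytic gradient field that stays in a compact set converges to a critical point.

In the coordinates $s_i=\sinh z_i$, the function $N$ is a quadratic form on the hyperplane $\sum_i\omega_is_i=0$. Since $d\ge4$, this hyperplane contains a nonzero vector supported on the indices $2$ and $4$, and $N$ is negative on it. So at every critical point the linearization of $X$ has a positive eigenvalue.

Apply Lemma 4.1 to the time-one map at each critical point, and cover the critical set by the interiors of countably many of the resulting neighbourhoods. The flow maps are local diffeomorphisms, so the initial points of convergent trajectories form a null set. For almost every start, the trajectory $z(\cdot)$ issuing from the $\nu=0$ value of $z^{(0)}$ therefore satisfies $q(z(T))<\varepsilon$ for some $T>0$.

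The initial point for the shift $\nu$ differs from $z(0)$ by $O(\nu)$, and (23) is Euler's method for $X$ with local error $O(\nu^2)$. By Gronwall's inequality, for small $\nu$ the iterates up to $k=2\lfloor T/\nu\rfloor$ stay in a compact subset of $\mathcal M$, and $z^{(k)}\to z(T)$ as $\nu\to0$. By (19), the factor of this iteration tends to $q(z(T))<\varepsilon$. □

## 6. Examples

The following examples are computed exactly.

First let $m=1$ and $0<\nu<\nu_1$. The operator $G$ in (18) is the scalar

$$\frac{\nu\langle tR\rangle}{\sigma_1^2\langle t(t+\nu)\rangle}=\left(\frac{\nu}{\nu_1}\right)^2.$$

Near the limit, the oscillation between the two extreme eigenvalues is thus multiplied by $-1+2(\nu/\nu_1)^2$ per iteration. A small shift needs of the order of $(\nu_1/\nu)^2$ iterations to damp it, so a short run can look like unshifted steepest descent.

Next let $m=2$, $A=\operatorname{diag}(1,2,3)$ and $r^{(0)}=(1,s,1)^T$ with $0<s\le1$. Here $L=(3,-3,1)$, $\sigma_2=1/7$ and $\nu_2=1/6$. For $\nu=0$, every iteration has the factor

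$$q=\left[\left(\frac43+\frac{s^2}2\right)\left(12+\frac{18}{s^2}\right)\right]^{-1/2}<\frac s4.$$

Now let $0<\nu<1/6$. By (19), the numbers $L_i(R_i-\tau_i)$ at the first iteration are proportional to

$$\frac9{1+\nu},\qquad\frac{36}{(2+\nu)s^2},\qquad\frac9{3+\nu}.$$

The second exceeds the sum of the other two, and $\sum_iL_i(R_i-\tau_i)=6/\prod_i(\lambda_i+\nu)>2/3$. Hence $3(\tau_2-R_2)>1/3>3\tau_2$, so $R_2<0$. By (21), $R_2$ stays negative and the start is regular.

Theorem 5.1 now shows that the factor tends to $1/7$ for every such $s$ and $\nu$, although without the shift it is below $s/4$ at every iteration. In particular, the limits $k\to\infty$ and $\nu\to0$ do not commute.

## References

[1] J. Aczél, Some general methods in the theory of functional equations in one variable. New applications of functional equations (in Russian), *Uspekhi Matematicheskikh Nauk,* **11**:3 (1956), 3-68.

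[2] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Annals of the Institute of Statistical Mathematics,* **11** (1959), 1-16.

[3] Z.Z. Bai, S.L. Zhang, A regularized conjugate gradient method for symmetric positive definite system of linear equations, *Journal of Computational Mathematics,* **20** (2002), 437-448.

[4] M.J. Colbrook, G. Stepaniants, A. Townsend, A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics, arXiv:2609.04659, 2026.

[5] Y.H. Dai, X.Q. Yang, A new gradient method with an optimal stepsize property, *Computational Optimization and Applications,* **33** (2006), 73-88.

[6] G.E. Forsythe, On the asymptotic directions of the s-dimensional optimum gradient method, *Numerische Mathematik,* **11** (1968), 57-76.

[7] A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, *Numerische Mathematik,* **33** (1979), 181-194.

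[8] M.W. Hirsch, C.C. Pugh, M. Shub, Invariant Manifolds, Lecture Notes in Mathematics 583, Springer, Berlin, 1977.

[9] C.L. Lawson, Contributions to the Theory of Linear Least Maximum Approximation, Ph.D. thesis, University of California, Los Angeles, 1961.

[10] S. Łojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, In: Seminari di Geometria 1982-1983, Università di Bologna, 1984, 115-117.

[11] L. Pronzato, H.P. Wynn, A. Zhigljavsky, Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces, *Mathematical Programming,* **107** (2006), 409-438.

[12] L. Pronzato, H.P. Wynn, A. Zhigljavsky, A dynamical-system analysis of the optimum s-gradient algorithm, In: Optimal Design and Related Areas in Optimization and Statistics, Springer, New York, 2009, 39-80.

[13] J.R. Rice, K.H. Usow, The Lawson algorithm and extensions, *Mathematics of Computation,* **22** (1968), 118-127.
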